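# Tight Computational Hardness of Reinforcement Learning with Partial $q^\pi$-Realizability, Even with Unified Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Under partial $q^\pi$-realizability, every policy in a given set has an action-value function that is linear in $d$ known features, and the learner must compete with the best such policy. Karimi and Tan proved that this is NP-hard for greedy policy sets. For softmax policy sets, they proved a time lower bound of $\exp(d^{1/3}/\mathrm{polylog}\,d)$ under the Randomized Exponential Time Hypothesis (rETH). Both results need a small error $\epsilon$ and separate features for policies and values. The case of a single, unified feature vector was left open.

We settle that case for both policy sets. With unified features and two actions, the problem is NP-hard even when $\epsilon$ is exponentially close to $1$. Under rETH, for every fixed $\epsilon\in(0,1)$ and $\beta>0$, its time complexity at horizons $H\ge d^{2+\beta}$ is $2^{\Theta(d\log H)}$. With separate features, we prove the lower bound $2^{\Omega(d\log(1+H/d))}$, which gives the optimal $2^{\Omega(d^{1/3})}$ in the original parameter regime. Our upper bound comes from an algorithm that works for every policy set. Under the randomized Strong Exponential Time Hypothesis, its exponent is optimal up to an additive constant: for fixed $d$, the time complexity is $H^{d/2\pm O(1)}$.

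## 1 Introduction

Linear function approximation aims to make the cost of reinforcement learning (RL) depend on a feature dimension $d$ and not on the number of states. Whether it succeeds depends on which value functions are linear. If all policies have linear action values ($q^\pi$-realizability), a simulator suffices for polynomial-time learning [YHA+22]. If only the optimal values are linear, learning is computationally hard [KLLM22, KLL+23].

Karimi and Tan [KT25] introduced *partial $q^\pi$-realizability*, in which linearity is assumed for a policy set $\Pi$ and the learner competes with $\Pi$. They take $\Pi$ to be the greedy or softmax policies of a feature vector $\phi'$, while the values are linear in another feature vector $\phi$. Their hardness results concern small $\epsilon$ and horizon $H=\Theta(d^{1/3})$.

**Motivating Questions.** Their paper closes with the first of the following questions.

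> *Q1: Does hardness persist when the policies and the values use the same features, $\phi'=\phi$?*
>
> *Q2: How much time does the problem really take, as a function of $d$ and $H$?*

Question Q1 concerns the usual design of linear policy iteration and actor-critic methods. The obstacle is that value features carry information about the state. A policy with access to them can react to that information, which tends to destroy the linearity of its own value.

**Main Contributions.** We answer Q1 affirmatively, and we answer Q2 in the regimes below. Each of our lower bounds holds for both policy sets, with two actions and a fully known MDP. The time bounds hold for every fixed $\epsilon\in(0,1)$ and $\beta>0$, and assume rETH unless marked otherwise.

| Features | Regime | [KT25] | This paper |
|---|---|---|---|
| unified | $H=\Theta(d^{1/3})$ | open | NP-hard for $\epsilon=1-2^{-H^{1-\beta}}$; time at least $\exp(d^{1/3}/\mathrm{polylog}\,d)$ |
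| unified | $H\ge d^{2+\beta}$ | open | $2^{\Theta(d\log H)}$ |
| separate | $H=\Theta(d^{1/3})$ | for small $\epsilon$: NP-hard (greedy), at least $\exp(d^{1/3}/\mathrm{polylog}\,d)$ (softmax) | $2^{\Theta(d^{1/3})}$ |
| separate | $H\ge d^{1+\beta}$ | not treated | $2^{\Theta(d\log H)}$ |
| separate | fixed $d$ | not treated | $H^{d/2\pm O(1)}$ (randomized SETH) |

Appendix A discusses related work and the origins of our tools.

## 2 Preliminaries

**Markov Decision Process.** An MDP has disjoint state sets $\mathcal S_1,\dots,\mathcal S_H$, an initial state $s_1$, and a set $\mathcal A$ of $\kappa$ actions. Transitions and rewards may be random. Rewards are nonnegative and sum to at most $1$ along every trajectory, so $\epsilon=1$ is trivial. A policy maps states to distributions over actions, and $v^\pi$ and $q_h^\pi$ denote its value functions. A *generative model* returns a sampled reward and next state for any requested pair $(s,a)$.

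**Satisfiability and Exponential Time Hypotheses.** The hypothesis rETH [DHM+14] says that, for some $c>0$, no bounded-error algorithm decides $n$-variable 3-SAT in time $2^{cn}$. Its strong form, rSETH, says that for every $\beta>0$ there is a $k$ such that no bounded-error algorithm decides $k$-SAT in time $O(2^{(1-\beta)n})$.

Call a CNF formula *sparse* if each clause has at most three literals, on distinct variables, and each variable occurs in at most three clauses. We use three known results.

**Lemma 2.1** ([IPZ01, Tov84]). *Satisfiability of sparse formulas with $m$ clauses is NP-hard. Under rETH, it has no bounded-error algorithm with running time $2^{o(m)}$.*

**Lemma 2.2** ([KLL+23]). *Under rETH, there are constants $B,\xi,C_0>0$ with the following property. Among 3-CNF formulas with $n$ variables, each in at most $B$ clauses, no bounded-error algorithm running in time $\exp(n/\log^{C_0}n)$ distinguishes the satisfiable formulas from those in which every assignment violates at least a $\xi$-fraction of the clauses.*

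**Lemma 2.3** ([ABHS22]). *Under rSETH, for every $\beta>0$, Subset Sum with $n$ positive integers and target $W$ has no bounded-error algorithm with running time $W^{1-\beta}\mathrm{poly}(n)$.*

The reductions behind Lemmas 2.1 and 2.3 are deterministic, so they apply to the randomized hypotheses as stated.

## 3 Problem Statement and Main Results

### 3.1 Problem Statement and Definitions

The first two definitions are those of [KT25].

**Definition 3.1 (Partial $q^\pi$-realizability).** Let $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$. An MDP is partially $q^\pi$-realizable under a nonempty policy set $\Pi$ if, for every $\pi\in\Pi$ and $h\in[H]$, some $\theta_h\in\mathbb R^d$ satisfies $q_h^\pi(s,a)=\langle\phi(s,a),\theta_h\rangle$ on $\mathcal S_h\times\mathcal A$.

**Definition 3.2 (Greedy and softmax policy sets).** Let $\phi':\mathcal S\times\mathcal A\to\mathbb R^{d'}$. For each $\theta'\in\mathbb R^{d'}$:

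- $\Pi^g$ contains the policy that maximizes $\langle\phi'(s,a),\theta'\rangle$, with ties going to the lowest action.
- $\Pi^{sm}$ contains the policy $\pi(a\mid s)\propto\exp\langle\phi'(s,a),\theta'\rangle$.

The same $\theta'$ is used at all stages.

> **Complexity Problems** gLinear-$\kappa$-RL and sLinear-$\kappa$-RL
>
> *Input:* Access to $\phi$, $\phi'$ and a generative model of an MDP with $\kappa$ actions that is partially $q^\pi$-realizable under $\Pi=\Pi^g$ or $\Pi=\Pi^{sm}$, respectively.
>
> *Goal:* With probability at least $2/3$, output a policy $\hat\pi$ with $v^{\hat\pi}(s_1)\ge\sup_{\pi\in\Pi}v^\pi(s_1)-\epsilon$.

The output need not lie in $\Pi$. A learner *runs in time $T$* if its training, and each evaluation of its output policy, take at most $T$ steps on a random-access machine.

An instance is *unified* if $\phi'=\phi$. We let $d$ and $H$ vary independently. The problems of [KT25] are the special case $H=\Theta(d^{1/3})$ and $|\mathcal S|=\exp(\Theta(H))$, which we call the *cubic regime*.

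Our lower bounds in two parameters have the following meaning.

**Definition 3.3.** A problem *needs time $2^{\Omega(\Lambda(d,H))}$* in a range of parameters if the following holds. Let $(d_\ell,H_\ell)$ be any sequence in that range, computable in time $\mathrm{poly}(\ell)$, with $\Lambda(d_\ell,H_\ell)=\Theta(\ell)$ and $d_\ell H_\ell=2^{o(\ell)}$. Then no learner solves the instances with these parameters in time $2^{o(\ell)}$.

### 3.2 Main Results: Tight Hardness of gLinear-$\kappa$-RL and sLinear-$\kappa$-RL

**Theorem 3.1 (Hardness with unified features).** *Fix $\beta\in(0,1)$. The following hold for both gLinear-2-RL and sLinear-2-RL, restricted to unified instances.*

1. *In the cubic regime, no polynomial-time learner achieves $\epsilon=1-2^{-H^{1-\beta}}$ unless $\mathrm{NP}=\mathrm{RP}$. For $\Pi^g$, finding such a deterministic policy is NP-hard under deterministic reductions, even in deterministic MDPs.*
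2. *Under rETH, there is a constant $C$ such that, for every fixed $\epsilon\in(0,1)$, no learner runs in time $\exp(d^{1/3}/\log^Cd)$ in the cubic regime.*
3. *Under rETH, for every fixed $\epsilon\in(0,1)$, the problem needs time $2^{\Omega(d\log H)}$ in the range $H\ge d^{2+\beta}$.*

Parts 1 and 2 extend both theorems of [KT25] to unified features and large errors. Part 3 goes further. At $H=d^3$ it rules out even the running time $2^{O(d)}$.

With separate features, we can treat all horizons and identify the constant in the exponent.

**Theorem 3.2 (Sharp hardness with separate features).** *Fix $\epsilon\in(0,1)$. The following hold for both gLinear-2-RL and sLinear-2-RL.*

1. *Under rETH, the problem needs time $2^{\Omega(d\log(1+H/d))}$. In particular, it needs time $2^{\Omega(d^{1/3})}$ in the cubic regime and $2^{\Omega(d)}$ when $H=d$.*
2. *Under rSETH, for every fixed $d\ge5$ and $\beta>0$, no learner runs in time $O(H^{d/2-2-\beta})$.*

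For the upper bound, assume that features and rewards are rational, and that each state, feature vector and sampled reward takes at most $L$ bits.

**Theorem 3.3 (Matching algorithm).** *There are an absolute constant $C$ and a learner with the following guarantee. On any MDP that is partially $q^\pi$-realizable under any policy set $\Pi$, it outputs a policy that is $\epsilon$-optimal relative to $\Pi$, with probability at least $1-\delta$, in time*
$$
(CdH/\epsilon)^{d/2}\cdot\mathrm{poly}\big(d,H,\kappa,L,1/\epsilon,\log(1/\delta)\big).
$$
*The polynomial has absolute degree. The learner needs neither a description of $\Pi$ nor a bound on $\|\theta_h\|$.*

For fixed $\epsilon$ and polynomial $L$, this matches Theorem 3.1(3) up to a constant factor in the exponent. It matches Theorem 3.2(1) in the same sense when $H\ge d^{1+\beta}$, and it matches Theorem 3.2(2) up to an additive constant in the exponent. In the cubic regime, Theorem 3.2(1) is matched by tabular planning on the $\exp(\Theta(d^{1/3}))$ states.

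## 4 Proof of Theorem 3.1

### 4.1 An Overview of Our Proof

All our reductions pass through one object. We write $uy$ for the concatenation of strings $u$ and $y$.

**Definition 4.1 (Test).** A test for an instance $I$ of a decision problem is a rational-valued function $f:\{0,1\}^n\to[1/2,1]$.

- It has *gap* $\gamma$ if $f(x^*)=1$ for some $x^*$ when $I$ is a Yes instance, and $f\le1-\gamma$ everywhere when $I$ is a No instance.
- It has *width* $r$ if, for $0\le i\le n$, there are maps $\psi_i:\{0,1\}^i\to\mathbb Q^r$ and $\chi_i:\{0,1\}^{n-i}\to\mathbb R^r$ with $f(uy)=\langle\psi_i(u),\chi_i(y)\rangle$.
- It has *$K$ contexts* if, for each $i\in[n]$, there is a map $c_i:\{0,1\}^{i-1}\to[K]$ such that $f(u1y)-f(u0y)$ is determined by $c_i(u)$ and $y$.
- It is *$p$-readable* if there are nonzero $g_1,\dots,g_n\in\mathbb Q^p$ with the following property. When $I$ is a Yes instance, some $x^*$ with $f(x^*)=1$ and some $\vartheta\in\mathbb R^p$ satisfy $(2x_i^*-1)\langle g_i,\vartheta\rangle>0$ for all $i$.

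The reduction must compute $f$, $\psi_i$, $c_i$ and $g_i$ from $I$. The last two properties are needed only for unified features.

**Step-1: Construction of $M_f$.** The agent writes a string $x$ one bit at a time, survives with probability $f(x)$, and repeats. The main device is to give *each context of each bit its own stage*. The value weight $\theta_h$ varies with the stage, so it can represent a different advantage in each context. The policy sees the same feature difference $g_i$ in all contexts, so it cannot react to them.

**Step-2: From a learner to a decision algorithm.** On a Yes instance, a good policy must write a string with $f(x)>1-\gamma$ in some round.

**Step-3: Design of the tests.** A clause test gives parts 1 and 2. A quadratic test stores $\Omega(\log H)$ bits in each feature coordinate and gives part 3.

### 4.2 An In-depth Look at Step-1: Construction of $M_f$

#### 4.2.1 Design of the MDP Structure

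Fix a number of rounds $R$. For separate features, we put $K=1$ and $c_i\equiv1$ and do not assume the context property.

**States, Actions, and Transitions.** The actions are $0$ and $1$. The stages are the triples $(t,i,c)\in[R]\times[n]\times[K]$ in lexicographic order. Stage $(t,i,c)$ has a *dead* state and two kinds of *live* states:

- strings $u\in\{0,1\}^{i-1}$ with $c_i(u)\ge c$;
- strings $ua\in\{0,1\}^i$ with $c_i(u)<c$.

A state of the first kind is *active* if $c_i(u)=c$. Let $s^a$ denote the string held after taking action $a$ in a live state $s$. If $s=u$ is active, then $s^a=ua$. Otherwise $s^a=s$. Within a round, the next state is $s^a$. Thus bit $i$ is written exactly once per round, at the stage of its context.

The initial state is the empty string. At the last stage of a round, $x=s^a$ has length $n$. If $t<R$, the next round starts from the empty string with probability $f(x)$, and from the dead state otherwise. Dead states lead to dead states.

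**Rewards.** At the last stage of round $R$, a live state pays $f(s^a)$. All other rewards are zero.

**Padding.** We can increase $d$ by adding zero coordinates. We can reach any horizon $H\ge2nKR$ by appending stages with zero rewards and zero features. The appended states record the actions taken during those stages, so $|\mathcal S|=\exp(\Theta(H))$.

**Example 4.1.** Let $f(x_1x_2)$ equal $1$ if $x_1\vee x_2$ holds and $1/2$ otherwise. Choosing $x_2=1$ gains $1/2$ when $x_1=0$ and gains nothing when $x_1=1$. If both choices were made at one stage, their feature differences could not be equal, and a softmax policy could tell them apart. In $M_f$ they are made at consecutive stages, with the same feature difference $g_2$.

#### 4.2.2 Design of the Feature and Weight Vectors

All features vanish at dead states. Let $s$ be live at stage $(t,i,c)$. The *separate* features are
$$
\phi(s,a)=\psi_i(s^a)\in\mathbb Q^r,\qquad \phi'(s,a)=a\,e_i\in\mathbb Q^n. \tag{1}
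$$
The *unified* features lie in $\mathbb Q^{2r+p}$ and are
$$
\phi'(s,a)=\phi(s,a)=
\begin{cases}
\big(\psi_{i-1}(s),\,0,\,0\big)& s\text{ inactive, of length }i-1,\\
\big(0,\,\psi_i(s),\,0\big)& s\text{ of length }i,\\
\big(0,\,\psi_i(s0),\,a\,g_i\big)& s\text{ active.}
\end{cases} \tag{2}
$$

**Proposition 4.1.** *Let $f$ have gap $\gamma$ and width $r$. For the features (2), assume also that it has $K$ contexts and is $p$-readable. With either (1) or (2), $M_f$ is partially $q^\pi$-realizable under both $\Pi^g$ and $\Pi^{sm}$. On a Yes instance, $\sup_{\pi\in\Pi}v^\pi(s_1)=1$ for both sets.*

*Proof.* Fix a greedy or softmax policy $\pi$ with weight $\theta'$. Under (2), let $\vartheta$ be the last $p$ coordinates of $\theta'$. Under (1), put $\vartheta=\theta'$ and $g_i=e_i$.

At every active state for bit $i$, the scores of the two actions differ by $\langle g_i,\vartheta\rangle$. So $\pi$ writes a $1$ with probability
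$$
\mathbf 1\{\langle g_i,\vartheta\rangle>0\}\quad\text{(greedy)},\qquad
\big(1+e^{-\langle g_i,\vartheta\rangle}\big)^{-1}\quad\text{(softmax)}.
$$
This probability does not depend on the round, the context or the prefix. Actions at inactive states have no effect.

Let $X_1,\dots,X_n$ be independent bits with these probabilities. Put $\mu=\mathbb Ef(X)$ and $\bar\chi_j=\mathbb E\chi_j(X_{j+1}\cdots X_n)$. If $s$ is live at stage $h=(t,i,c)$ and $s^a$ has length $j$, then
$$
q_h^\pi(s,a)=\mu^{R-t}\,\mathbb Ef(s^aX_{j+1}\cdots X_n)=\mu^{R-t}\langle\psi_j(s^a),\bar\chi_j\rangle. \tag{3}
$$
Under (1) we always have $j=i$, so $\theta_h=\mu^{R-t}\bar\chi_i$ works.

Under (2), choose any $u$ with $c_i(u)=c$ and set
$$
\Delta_{i,c}=\mathbb E\big[f(u1X_{i+1}\cdots X_n)-f(u0X_{i+1}\cdots X_n)\big].
$$
By the context property, the choice of $u$ does not matter. Set $\Delta_{i,c}=0$ if there is no such $u$. Define
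$$
\theta_h=\mu^{R-t}\big(\bar\chi_{i-1},\ \bar\chi_i,\ \Delta_{i,c}\,g_i/\|g_i\|^2\big).
$$
By (3), the first two blocks of $\langle\phi(s,a),\theta_h\rangle$ give $q_h^\pi(s,0)$. The third block vanishes unless $s$ is active and $a=1$. In that case it gives $\mu^{R-t}\Delta_{i,c}=q_h^\pi(s,1)-q_h^\pi(s,0)$. Dead and appended states have value zero. This proves realizability.

On a Yes instance, take $x^*$ and $\vartheta$ from Definition 4.1. Under (1), use $\vartheta_i=2x_i^*-1$. The greedy policy writes $x^*$ in every round and has value $1$. The softmax policy of $\lambda\vartheta$ has value tending to $1$ as $\lambda\to\infty$. ∎

### 4.3 An In-depth Look at Step-2: From a Learner to a Decision Algorithm

From now on, let
$$
R=\Big\lceil\frac2\gamma\ln\frac1{1-\epsilon}\Big\rceil. \tag{4}
$$

**Proposition 4.2.** *If a learner solves $M_f$ with error $\epsilon$ in time $T$, then $I$ can be decided with bounded error using $O(HT)$ steps and simulated oracle calls. This remains true if the learner is given $I$ and the program defining $M_f$.*

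*Proof.* Run the learner to obtain $\hat\pi$. For each $t\in[R]$, run $\hat\pi$ through round $t$, starting from the empty string. Answer Yes if one of the resulting strings has $f(x)>1-\gamma$. This never happens on a No instance.

Let $\mu_t$ be the expectation of $f(x)$ in round $t$. The states keep no record of earlier rounds, so $v^{\hat\pi}(s_1)=\prod_t\mu_t$. If $I$ is a Yes instance and the learner succeeds, Proposition 4.1 and (4) give
$$
\prod_t\mu_t\ge1-\epsilon\ge e^{-\gamma R/2}.
$$
Hence some $\mu_t\ge e^{-\gamma/2}\ge1-\gamma/2$. In that round, Markov's inequality gives $\Pr[f(x)\le1-\gamma]\le1/2$. We therefore answer Yes with probability at least $1/3$, and a constant number of repetitions suffices. ∎

Simulating an oracle call requires only evaluating $f,\psi_i,c_i,g_i$ and tossing a coin with rational bias.

### 4.4 An In-depth Look at Step-3: Design of the Tests

#### 4.4.1 The Clause Test

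Consider a formula with $n$ variables and $m$ clauses of size at most three, with each variable in at most $B$ clauses. Following the reward of [KT25], let
$$
f(x)=1-\frac{\#\{\text{clauses violated by }x\}}{2m}.
$$
The indicator that $uy$ violates a given clause is a function of $u$ times a function of $y$. Thus $f$ has width $m+1$. The clauses containing $x_i$ involve at most $2B$ other variables, so $f$ has $4^B$ contexts. It is $n$-readable with $g_i=e_i$. The unified dimension is therefore $2m+2+n$.

*Proof of Theorem 3.1(1).* For sparse formulas, $K=64$, $n\le3m$ and $\gamma=1/(2m)$. With $\epsilon=1-2^{-H^{1-\beta}}$, equation (4) gives $2nKR=O(m^2H^{1-\beta})$. This is at most $H$ for a suitable $H=\Theta(m^{2/\beta})$. Pad to $d=H^3$. By Proposition 4.2 and Lemma 2.1, a polynomial-time learner gives $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$.

For the deterministic statement, remove the dead states. Each state instead carries the product $\rho>0$ of the values of $f$ in the completed rounds, and the final reward is $\rho f(x)$. Multiply the features (2) by $\rho$. Greedy choices are unchanged and (3) is multiplied by $\rho$, so Proposition 4.1 still holds for $\Pi^g$. A deterministic policy of value at least $1-\epsilon>(1-\gamma)^R$ writes a satisfying assignment on its unique trajectory. ∎

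*Proof of Theorem 3.1(2).* For the formulas of Lemma 2.2, we have $\gamma=\xi/2$, so $K$ and $R$ are constants. Take $H=2nKR=\Theta(n)$ and $d=H^3$. With $C=C_0+1$, the stated running time and Proposition 4.2 contradict Lemma 2.2. ∎

#### 4.4.2 The Quadratic Test

Start from a sparse formula with $m$ clauses. Give each clause two new Boolean variables $\sigma,\sigma'$ and the residual
$$
(\text{number of true literals})+\sigma+\sigma'-3.
$$
The residual can be made zero exactly when the clause is satisfied. After adding unused variables, we obtain an affine map
$$
\nu:\{0,1\}^{5m}\to\{-3,\dots,2\}^m \tag{5}
$$
that has a zero if and only if the formula is satisfiable. Its matrix has entries in $\{0,\pm1\}$, with at most five nonzero entries per row and three per column.

**Lemma 4.1.** *Let $k\ge1$ and $b=\lceil m/k\rceil$. The formula has a $(k+1)$-readable test of length $k2^{O(b)}$ and width $k+3$, with $2^{O(b)}$ contexts and gap $1/(k2^{O(b)})$. The test is computable in time $\mathrm{poly}(k,2^b)$.*

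*Proof.* **Packing.** Pad (5) to $kb$ rows and $5kb$ variables. Split the rows into $k$ groups of $b$, and combine each group with the weights $1,4,\dots,4^{b-1}$. This gives an affine map $Z$ into $\mathbb Z^k$. A nonzero residual is not divisible by $4$. Considering the first nonzero residual in a group therefore shows that $Z=0$ if and only if $\nu=0$.

Split the variables into $k$ groups of $5b$. Number the assignments of each group $0,\dots,N-1$, where $N=2^{5b}$ and $0$ is the all-zero assignment. If group $j$ receives assignment $\tau_j$, then
$$
Z=Z(0)+\sum_ja_j(\tau_j)
$$
for vectors $a_j(\tau)\in\mathbb Z^k$ with $a_j(0)=0$.

**The test.** We encode each $\tau_j$ in unary. The test has $n=k(N-1)$ bits $x_{j,\tau}$, for $j\in[k]$ and $\tau\in[N-1]$, in lexicographic order. Put $\alpha_{j,\tau}=a_j(\tau)-a_j(\tau-1)$ and
$$
z(x)=Z(0)+\sum_{j,\tau}x_{j,\tau}\alpha_{j,\tau},\qquad
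P(x)=\|z(x)\|^2+\sum_j\sum_{\tau\ge2}(1-x_{j,\tau-1})\,x_{j,\tau}.
$$
For a prefix $u$, define $z(u)$ and $P(u)$ by keeping only the summands whose bits all lie in $u$.

The double sum vanishes exactly when every block has the form $1^{\tau_j}0^{N-1-\tau_j}$. In that case $z(x)$ telescopes to $Z(0)+\sum_ja_j(\tau_j)$. Thus $P$ takes nonnegative integer values, and it has a zero if and only if the formula is satisfiable.

**Gap.** The columns of one variable group contain at most $15b$ nonzero entries, so $\|\alpha_{j,\tau}\|_1\le30b\,4^b$. One row group contains at most $5b$ nonzero entries, so each coordinate is nonzero in at most $5bN$ of the vectors $\alpha_{j,\tau}$. Hence $\|z(u)\|_\infty\le2^{O(b)}$ for all prefixes $u$, and $P\le D$ for an explicit integer $D=k2^{O(b)}$. The test $f=1-P/(2D)$ has gap $1/(2D)$.

**Width.** Write $z(uy)=z(u)+z'(y)$ and expand the square. At most one term of the double sum involves both $u$ and $y$, and it uses only the last bit of $u$. So, for fixed $y$, the value $f(uy)$ is linear in
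$$
\psi(u)=\big(1,\ \text{last bit of }u,\ z(u),\ P(u)\big)\in\mathbb Z^{k+3}.
$$
Here the last bit of the empty string is taken to be $0$.

**Contexts.** Let $\alpha$ be the vector of the bit that follows $u$. The difference $P(u1y)-P(u0y)$ equals $2\langle\alpha,z(u)\rangle$ plus terms determined by $y$ and the last bit of $u$. The integer $\langle\alpha,z(u)\rangle$ has absolute value at most $2^{O(b)}$. We take this integer and the last bit of $u$ as the context.

**Readability.** Index $\mathbb Q^{k+1}$ by $0,\dots,k$ and set $g_{j,\tau}=e_j-(\tau-\tfrac12)e_0$. For $\vartheta=(1,\tau_1,\dots,\tau_k)$, the number $\langle g_{j,\tau},\vartheta\rangle$ is positive if $\tau\le\tau_j$ and negative otherwise. Every zero of $P$ arises from such a $\vartheta$. ∎

*Proof of Theorem 3.1(3).* Take a sequence as in Definition 3.3, with $\Lambda=d\log H$ and $H\ge d^{2+\beta}$. Since $\log H=o(\ell)$, both $d$ and $H$ tend to infinity.

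Given a sparse formula with $m$ clauses, use the term $\ell=Cm$ for a large integer constant $C$, and put $k=\lfloor(d-7)/3\rfloor$. Lemma 4.1 and (2) give unified features of dimension $2(k+3)+k+1\le d$.

We have $b\le1+m/k=1+O((\log H)/C)$. The required horizon is therefore
$$
2nKR=O_\epsilon\big(k^22^{O(b)}\big)=O_\epsilon\big(H^{2/(2+\beta)+O(1/C)}\big),
$$
with implied constants independent of $C$. Choose $C$ so that the exponent is below $1$. For large $m$, the instance can then be padded to the parameters $(d,H)$.

Each oracle call takes time $\mathrm{poly}(d,H)=2^{o(m)}$. By Proposition 4.2, a learner with running time $2^{o(\ell)}$ would decide the formula in time $2^{o(m)}$. This contradicts Lemma 2.1. ∎

## 5 Conclusion and Future Work

Partial $q^\pi$-realizability remains hard for greedy and softmax policies when one feature vector serves both policies and values. At long horizons its cost is $2^{\Theta(d\log H)}$ under rETH. With separate features and fixed $d$, the exponent of $H$ is $d/2\pm O(1)$ under rSETH.

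Three points remain open. First, for unified features we have not determined the constant in the exponent, and our bounds are not shown to be tight for $H\le d^{2+o(1)}$. Second, for $d\le H\le d^{1+o(1)}$, the exponents in Theorems 3.2 and 3.3 can differ by a factor $O(\log d)$. Third, the unified construction uses the fact that $\theta'$ is shared across stages while $\theta_h$ is not, exactly as in the definitions of [KT25]. We claim no unified lower bound for policies with a separate weight at each stage.

## References

[ABHS22] A. Abboud, K. Bringmann, D. Hermelin, D. Shabtay. SETH-based lower bounds for Subset Sum and Bicriteria Path. *ACM Trans. Algorithms*, 2022.

[AF98] A. Ambainis, R. Freivalds. 1-way quantum finite automata: strengths, weaknesses and generalizations. *FOCS*, 1998.

[AK08] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.

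[ALW14] A. Abboud, K. Lewi, R. Williams. Losing weight by gaining edges. *ESA*, 2014.

[BI75] E. Bronshtein, L. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.*, 1975.

[Con93] A. Condon. The complexity of the max word problem and the power of one-way interactive proof systems. *Comput. Complexity*, 1993.

[DHM+14] H. Dell, T. Husfeldt, D. Marx, N. Taslaman, M. Wahlén. Exponential time complexity of the permanent and the Tutte polynomial. *ACM Trans. Algorithms*, 2014.

[Dud74] R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.

[IPZ01] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 2001.

[JLR+23] Z. Jia, G. Li, A. Rakhlin, A. Sekhari, N. Srebro. When is agnostic reinforcement learning statistically tractable? arXiv:2310.06113.

[KLL+23] D. Kane, S. Liu, S. Lovett, G. Mahajan, C. Szepesvári, G. Weisz. Exponential hardness of reinforcement learning with linear function approximation. *COLT*, 2023. arXiv:2302.12940.

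[KLLM22] D. Kane, S. Liu, S. Lovett, G. Mahajan. Computational-statistical gaps in reinforcement learning. arXiv:2202.05444.

[KT25] S. Karimi, X. Tan. Computational hardness of reinforcement learning with partial $q^\pi$-realizability. *NeurIPS*, 2025. arXiv:2510.21888.

[KZW26] Y. Ke, Z. Zhang, R. Wang. Frozen policy iteration: computationally efficient RL under linear $Q^\pi$ realizability for deterministic dynamics. arXiv:2603.00716.

[LGM01] C. Lusena, J. Goldsmith, M. Mundhenk. Nonapproximability results for partially observable Markov decision processes. *JAIR*, 2001.

[Pol67] B. Polyak. A general method of solving extremum problems. *Soviet Math. Doklady*, 1967.

[PW10] M. Pătraşcu, R. Williams. On the possibility of faster SAT algorithms. *SODA*, 2010.

[Tov84] C. Tovey. A simplified NP-complete satisfiability problem. *Discrete Appl. Math.*, 1984.

[WV13] Z. Wen, B. Van Roy. Efficient exploration and value function generalization in deterministic systems. *NeurIPS*, 2013.

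[YHA+22] D. Yin, B. Hao, Y. Abbasi-Yadkori, N. Lazić, C. Szepesvári. Efficient local planning with linear function approximation. *ALT*, 2022.

[ZS19] S. Zhang, X. A. Sun. Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. arXiv:1912.13278.

## Appendix A: Extended Discussion of Related Work

**Realizability settings.** The closest work is [KT25]. We take from it the model, the MDP that assigns variables one at a time, and the idea behind the clause test. For linear $q^*$ and $v^*$, [KLL+23] proves an rETH lower bound exponential in $\min(d,H)^{1/4}$, up to logarithmic factors. That setting is incomparable with ours, because our instances need not have a linear $q^*$.

Efficient algorithms under all-policy realizability appear in [YHA+22], with a simulator, and in [KZW26], for deterministic dynamics. The sample complexity of competing with a policy set, without value features, is studied in [JLR+23].

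**Lower-bound tools.** Amplifying a gap by sequential repetition is classical for probabilistic automata and unobservable MDPs [Con93, LGM01]. Rounds with multiplicative rewards are used in [KLL+23]. Grouping variables and packing constraints into numbers follows [PW10]. Guessing carries and squaring the residual follows [ALW14]. The random rotations in Appendix B adapt the fingerprints of [AF98]. The ingredients specific to unified features are the assignment of contexts to stages and the design of a narrow, readable test with few contexts.

**Upper-bound tools.** Our learner propagates optimistic constraints, in the spirit of [WV13]. It uses barycentric spanners [AK08] and a switching subgradient method [Pol67]. The use of a grid of spacing about $\sqrt\eta$ for accuracy $\eta$ comes from the approximation of convex bodies [Dud74, BI75]. Related geometry underlies lower bounds for dual dynamic programming [ZS19].

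## Appendix B: Proof of Theorem 3.2

We use the separate features (1). A test of length $n$ and width $r$ then gives an instance for any $d\ge r$ and $H\ge2nR$.

### B.1 The Trigonometric Test and Part 1

This test reaches constant gap with linear length and width, without the PCP theorem. That is what removes the polylogarithmic loss.

**Lemma B.1.** *Let $k\ge1$ and $M=2^{2+\lceil8m/k\rceil}$. From a sparse formula with $m$ clauses, one can sample a test of length $5m$ and width $2k+1$ that has gap $1/(384M^2)$ with probability at least $1-(3/8)^m$. The test is computable in time $\mathrm{poly}(m,k,M)$.*

*Proof.* Let $\omega=2\arctan(1/(2M))$, which lies in $[1/(2M),1/M]$. Since $e^{\mathrm i\omega}=(2M+\mathrm i)/(2M-\mathrm i)$, the sine and cosine of each integer multiple $z\omega$ are rational. They are computable in time $\mathrm{poly}(|z|,\log M)$.

Draw $G_1,\dots,G_k$ independently and uniformly from $\{0,\dots,M-1\}^m$. With $\nu$ from (5), define
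$$
f(x)=\frac34+\frac1{4k}\sum_{j=1}^k\cos\big(\omega\langle G_j,\nu(x)\rangle\big).
$$
If $\nu(x)=0$, then $f(x)=1$. Since $\nu$ is affine, the angle-addition formula gives width $2k+1$.

Fix a nonzero $v\in\{-3,\dots,2\}^m$ and an index $i$ with $v_i\ne0$. Call $j$ *close* if $\omega\langle G_j,v\rangle$ is at distance less than $\omega/2$ from $2\pi\mathbb Z$. Condition on all entries of $G_j$ except the $i$-th. The $M$ possible angles are spaced at least $\omega$ apart, and they span less than $3\omega M<\pi$. So $j$ is close with probability at most $1/M$.

The probability that at least $k/2$ indices are close is thus at most $2^kM^{-k/2}\le2^{-4m}$. A union bound over at most $6^m$ vectors $v$ leaves failure probability at most $(3/8)^m$. Outside this event, every $x$ with $\nu(x)\ne0$ satisfies
$$
1-f(x)\ge\tfrac18\big(1-\cos(\omega/2)\big)\ge\frac{\omega^2}{96}\ge\frac1{384M^2}.\qquad∎
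$$

*Proof of Theorem 3.2(1).* Take a sequence as in Definition 3.3, with $\Lambda=d\log_2(1+H/d)$. Again $d\to\infty$. Given a sparse formula with $m$ clauses, choose $\ell=\Theta(m)$ so that $\Lambda\ge Cm$, for a constant $C$ fixed below.

Put $k=\lfloor(d-1)/2\rfloor$, which is at least $d/3$ for large $m$. The test of Lemma B.1 has width at most $d$, and $M\le8\cdot2^{24m/d}$. By (4), the required horizon is
$$
2nR\le C_\epsilon\,m\,2^{48m/d}.
$$
The inequality $e^y-1\ge ye^{y/2}$, valid for $y\ge0$, shows that the available horizon is
$$
H\ge d\big(2^{Cm/d}-1\big)\ge(\ln2)\,Cm\,2^{Cm/(2d)}.
$$
So $C=\max(96,2C_\epsilon)$ suffices. Oracle calls take time $\mathrm{poly}(d,H)=2^{o(m)}$. Proposition 4.2 and Lemma 2.1 complete the proof. ∎

### B.2 The Subset Sum Test and Part 2

*Proof of Theorem 3.2(2).* We may assume $\beta\le1/2$. Take a Subset Sum instance with items $a_1,\dots,a_n\le W$ and target $W$. Put $k=d-2$ and $N=\lfloor W^{1/k}\rfloor+1$. For $j\in[k]$, let $a_{i,j}$ and $W_j$ be the base-$N$ digits, least significant first.

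For each choice of carries $c_1,\dots,c_{k-1}\in\{0,\dots,n\}$, with $c_0=c_k=0$, define
$$
z_j(x)=\sum_ix_ia_{i,j}+c_{j-1}-W_j-Nc_j,\qquad j\in[k].
$$
By column addition, $\sum_ix_ia_i=W$ if and only if $z(x)=0$ for some choice of carries.

Fix the carries. We have $\|z(x)\|^2\le D:=k(n+1)^2N^2$. Hence $f=1-\|z\|^2/(2D)$ is a test with gap $1/(2D)$ for whether $z$ has a zero. Expanding the square shows that it has width $k+2=d$, with
$$
\psi(u)=\big(1,\ z(u),\ \|z(u)\|^2\big),
$$
where $z(u)$ sets the unwritten bits to zero.

Take $H=2nR=O_{d,\epsilon}(n^3W^{2/k})$. A state consists of a stage index and at most $n$ bits, so oracle calls take time $\mathrm{poly}(n,\log W)$. Apply Proposition 4.2 to each of the $(n+1)^{k-1}$ choices of carries, with repetition to reduce the error. A learner with running time $O(H^{d/2-2-\beta})$ would then solve Subset Sum in time
$$
H^{k/2-\beta}\,\mathrm{poly}(n,\log W)=W^{1-2\beta/k}\,\mathrm{poly}(n,\log W).
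$$
This contradicts Lemma 2.3. ∎

## Appendix C: Proof of Theorem 3.3

### C.1 An Overview of Our Proof

The learner maintains functions $Q_h$ that dominate $q_h^\pi$ for all $\pi\in\Pi$, and acts greedily with respect to them. When it finds a large Bellman residual, it records a linear constraint on the value weights.

There may be about $H^{d/2}$ constraints. Scanning all of them at each evaluation would double the exponent. We therefore store them in a table from which each evaluation reads only polynomially many entries.

Throughout, $\eta=1/\lceil10H/\epsilon\rceil$. The remaining notation is local to this appendix.

### C.2 An In-depth Look at Step-1: Optimistic Tables

**Coordinates.** For each stage $h$, keep an initially empty list of observed pairs whose features $b_1,\dots,b_r$ are linearly independent. A pair $(s,a)$ is *covered* if $\phi(s,a)=\sum_ju_jb_j$ with all $|u_j|\le2$.

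Let $w_h^\pi$ list the values of $q_h^\pi$ at the stored pairs, and pad both $u$ and $w_h^\pi$ with zeros. For covered pairs and $\pi\in\Pi$, realizability gives
$$
q_h^\pi(s,a)=\langle u,w_h^\pi\rangle,\qquad u\in[-2,2]^d,\quad w_h^\pi\in[0,1]^d. \tag{6}
$$

A *basis update* inserts an uncovered pair. If its feature is outside the current span, it is appended. Otherwise it replaces some $b_j$ with $|u_j|>2$.

A replacement more than doubles the volume of the parallelepiped spanned by the basis. For independent $L$-bit rational vectors, that volume lies between $2^{-O(dL)}$ and $2^{O(dL)}$. So there are $O(dL)$ replacements at each rank, and $O(d^2L)$ basis updates per stage.

**Tables.** Let $\sigma=1/\lceil\sqrt{d/\eta}\rceil$. The *cell* of a point $z\in[-2,3]^d$ is $c=\sigma\lfloor z/\sigma\rfloor$, taken coordinatewise. Then $\|z-c\|^2\le\eta$, and there are at most $(121d/\eta)^{d/2}$ cells.

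Each stage has a table, stored as a search tree, with at most one *cut* $(u,y)$ per cell. The table is erased at each basis update for that stage. A cut is *valid* if $\langle u,w_h^\pi\rangle\le y$ for all $\pi\in\Pi$.

Call $w\in[0,1]^d$ *admissible for $u$* if the cell of $u+w$ is empty, or holds a cut $(u',y')$ with $\langle u',w\rangle\le y'+\eta$.

**Lemma C.1 (Fast queries).** *Suppose all cuts at stage $h$ are valid. Given $u\in[-2,2]^d$, a deterministic procedure with $4d^2/\eta^2$ table lookups finds a point $w(u)$ that is admissible for $u$ and satisfies*
$$
\langle u,w(u)\rangle\ge\langle u,w_h^\pi\rangle-\eta\qquad\text{for all }\pi\in\Pi.
$$

*Proof.* Put $J=4d^2/\eta^2$, $\lambda=\eta/(4d)$ and $w_1=0$. For $t\le J$, set $g_t=u$ if $w_t$ is admissible for $u$. Otherwise set $g_t=-u'$, where $(u',y')$ is the cut in the cell of $u+w_t$. Let $w_{t+1}$ be the projection of $w_t+\lambda g_t$ onto $[0,1]^d$. Among $w_1,\dots,w_J$, return the admissible point with the largest $\langle u,w_t\rangle$.

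Fix $\pi\in\Pi$ and write $w^*=w_h^\pi$. Since $\|g_t\|^2\le4d$,
$$
\|w_{t+1}-w^*\|^2\le\|w_t-w^*\|^2-2\lambda\langle g_t,w^*-w_t\rangle+\lambda\eta.
$$
Suppose $\langle g_t,w^*-w_t\rangle>\eta$ for all $t\le J$. The squared distance would then fall by more than $J\lambda\eta=d$, although it starts at no more than $d$. Hence some $t$ has $\langle g_t,w^*-w_t\rangle\le\eta$.

At an inadmissible point, validity gives $\langle g_t,w^*-w_t\rangle\ge\langle u',w_t\rangle-y'>\eta$. So this $w_t$ is admissible, and $\langle u,w^*-w_t\rangle\le\eta$. The iterates do not depend on $\pi$, which proves the claim. ∎

A *write* takes $u$, a point $w$ admissible for $u$, and a number $y<\langle u,w\rangle-2\eta$. It stores $(u,y)$ in the cell of $u+w$, replacing any earlier cut there.

**Lemma C.2 (Few writes).** *Between erasures, each cell receives at most $1+28d/\eta$ writes.*

*Proof.* Let $(u,w,y)$ and $(u',w',y')$ be consecutive writes to a cell $c$. Since $w'$ is admissible, $\langle u,w'\rangle\le y+\eta$. Hence $\langle u,w-w'\rangle>\eta$.

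Define $\Psi(u,w)=\langle u,w-c\rangle+\|u\|^2/2$. Expanding both sides verifies the identity
$$
\langle u,w-w'\rangle=\Psi(u,w)-\Psi(u',w')-\tfrac12\|u-u'\|^2-\langle u-u',\,u'+w'-c\rangle.
$$
By completing the square, the last two terms together are at most $\frac12\|u'+w'-c\|^2\le\eta/2$. So $\Psi$ drops by more than $\eta/2$ from one write to the next. It always lies in $[-6d,8d]$, which gives the bound. ∎

### C.3 An In-depth Look at Step-2: The Learner

The current bases and tables define
$$
Q_h(s,a)=
\begin{cases}
\langle u,w(u)\rangle+\eta\ \text{ clipped to }[0,1],&(s,a)\text{ covered, with coordinates }u,\\
1,&(s,a)\text{ uncovered.}
\end{cases}
$$
If a query finds no admissible point, the learner aborts. Let $V_h(s)=\max_aQ_h(s,a)$ and $V_{H+1}=0$. Let $\hat\pi$ be greedy with respect to $Q$, and put
$$
B_h(s,a)=\mathbb E\big[r_h+V_{h+1}(s_{h+1})\mid s_h=s,\ a_h=a\big].
$$
If all cuts are valid, then (6) and Lemma C.1 give $Q_h\ge q_h^\pi$ for all $\pi\in\Pi$ and all $h$. It follows that
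$$
V_h\ge v^\pi\quad\text{and}\quad B_h\ge q_h^\pi\qquad\text{for all }\pi\in\Pi. \tag{7}
$$

By Lemma C.2 and the bound on basis updates, the total number of writes and basis updates is less than an explicit number
$$
N=(121d/\eta)^{d/2}\cdot O(Hd^3L/\eta).
$$

**Algorithm.** Work in phases. In each phase, sample $n_0=\lceil(2/\epsilon)\ln(2N/\delta)\rceil$ episodes of the current $\hat\pi$. Examine their pairs $(s,a)$ in order, where $h$ denotes the stage of the pair.

1. If the pair is uncovered, perform a basis update and start a new phase.
2. Otherwise estimate $B_h(s,a)$ by an average of fresh samples, and let $y$ be this estimate plus $\eta$.
3. If $Q_h(s,a)>y+3\eta$, perform the write $(u,w(u),y)$ and start a new phase.

If a phase ends without an update, output $\hat\pi$.

**Running time.** Since $y\ge0$, the condition in step 3 implies $\langle u,w(u)\rangle>y+2\eta$. So the write is permitted, and there are at most $N$ phases.

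Use $O(\eta^{-2}\log(Nn_0H/\delta))$ samples per estimate. By Hoeffding's inequality, with probability at least $1-\delta/2$, all estimates satisfy
$$
B_h(s,a)\le y\le B_h(s,a)+2\eta. \tag{8}
$$
The stored numbers $y$ enter queries only through comparisons, so all numbers keep polynomial bit length. Each phase, and each evaluation of $\hat\pi$, therefore takes polynomial time. This gives the stated bound.

**Correctness.** Assume (8). By (6), (7) and induction over the phases, every cut is valid and the learner never aborts.

Call a pair *bad* for a phase if it is uncovered or if $Q_h>B_h+5\eta$ there. By (8), a phase whose episodes contain a bad pair ends with an update. If an episode of the current $\hat\pi$ meets a bad pair with probability above $\epsilon/2$, then all $n_0$ episodes avoid bad pairs with probability at most $\delta/(2N)$. So, with probability at least $1-\delta$ overall, (8) holds and the output policy meets a bad pair with probability at most $\epsilon/2$.

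Run the output policy. Let $\tau$ be the first stage with a bad pair, or $H+1$ if there is none. Telescoping gives
$$
V_1(s_1)=\mathbb E\Big[\sum_{h<\tau}(Q_h-B_h)(s_h,a_h)+\sum_{h<\tau}r_h+V_\tau(s_\tau)\Big]
\le5\eta H+v^{\hat\pi}(s_1)+\Pr[\tau\le H].
$$
The right side is at most $v^{\hat\pi}(s_1)+\epsilon$. By (7), the left side is at least $\sup_{\pi\in\Pi}v^\pi(s_1)$. This proves Theorem 3.3. ∎
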